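# Limits of Partial Computing for Status Update in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In partial computing, a status message is processed partly at its source and partly at a mobile edge computing (MEC) server. Kuang, Gong, Chen and Ma analyzed the age-of-information (AoI) of this scheme for a fixed partition, zero-wait generation and first-come-first-served queuing. We determine how far their results can be improved in their model of linear partitioning and exponential service times. We allow all causal policies, with instantaneous feedback, free preemption and a separate partition for each message. The infimum of the average AoI has a closed form and is approached without splitting any task. The best zero-wait scheme exceeds it by a factor of at most $5.3805\ldots$, and this constant is sharp. For the probability that the AoI exceeds a large threshold $x$, splitting is essential. Let $\mu_l$ be the local computing rate, and let $\mu$ be the smaller of the transmission and remote computing rates. With $k$ cut points, the optimal decay rate of this probability is $\mu_l+\mu+2\sqrt{\mu_l\mu}\cos\frac{\pi}{k+2}$. With arbitrary cut points, the infimum of the probability has logarithm $-(\sqrt{\mu_l}+\sqrt\mu)^2x+(1+o(1))(3\pi^2\sqrt{\mu_l\mu}\,x\ln^2x)^{1/3}$ as $x\to\infty$.

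## I. INTRODUCTION

A remote controller needs recent information about the system it controls. Age-of-information (AoI) measures this by the age of the newest message delivered so far [1].

Much is known about minimizing AoI when messages only have to be transmitted. Waiting before the next update can outperform the zero-wait policy [2]. In networks with exponential service times, preemptive service of the newest message is optimal in stochastic order [3]. The age in a line of such servers is a sum of independent exponential variables [4]. In these works, the policy cannot move work from one server to another.

Such a choice arises when a message, for instance an image, must be processed before use. With mobile edge computing (MEC), the task can be computed locally, computed remotely, or cut into a local part and a remote part. Kuang, Gong, Chen and Ma [5] derived the average AoI of these three schemes under zero-wait generation and first-come-first-served (FCFS) service. They observed that a well-chosen cut gives the smallest average AoI of the three, and left other generation policies open.

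Related analyses cover queue management in a computation–transmission tandem [6], multi-user systems [7], and large networks with parallel partitioning [8]. Ref. [9] compares specific series and parallel designs for two-step tasks. Optimal policies are known for the peak AoI when every task is offloaded [10], and for preemption at a single server [11]. Ref. [12] computes age violation probabilities when whole tasks are assigned by a threshold rule. We are not aware of an earlier tight lower bound that covers adaptive partitioning.

Some earlier ideas are close to ours. Ref. [13] bounds the average AoI of a coded system by the mean completion time of one update, and our lower bounds start from a distributional form of this idea. In distributed computing, splitting has been compared with replication [14], and the design with the best mean can differ from the one with the least variability [15].

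In this paper, we keep the linear partition model and the exponential times of [5], and optimize over all causal policies with free preemption. The contributions are as follows.

- We find the infimum of the average AoI, and of every nondecreasing concave penalty of the AoI. Splitting does not lower it. For the $p$-th moment, splitting is useless at all rates exactly when $p\le1$.
- We find the optimal decay rate of the AoI violation probability with $k$ cut points, together with optimal cut points and a policy attaining that rate. Every additional cut point helps. For arbitrary cut points, we also obtain the second-order term with its exact constant.
- We show that the best zero-wait scheme of [5] can be improved by a factor of at most $5.3805\ldots$ in average AoI, and at most $3$ in decay rate. Both constants are sharp.

Section II describes the model. Sections III and IV treat the average AoI and the violation probability. Section V gives a numerical example, and Section VI concludes. Proofs are in the appendices.

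## II. SYSTEM MODEL AND AOI METRICS

### A. Partial Computing Model

There are three servers in tandem: a local server, a channel and an MEC server. At generation, each message receives a *ratio* $\alpha\in[0,1]$, the share of its task left to the MEC server. As in [5], its three service times are independent and exponential, with rates

$$\frac{\mu_l}{1-\alpha},\qquad \frac{\mu_t}{\alpha},\qquad \frac{\mu_s}{\alpha},\tag{1}$$

where $0<\mu_l,\mu_t,\mu_s<\infty$. Different messages have independent service times. A message with $\alpha=1$ skips the local server. A message with $\alpha=0$ is delivered when it leaves the local server, and any other message is delivered when it leaves the MEC server.

A ratio in $(0,1)$ is called a *cut point*. We write $\mu=\min(\mu_t,\mu_s)$.

### B. Message Generation and Scheduling Policies

A *policy* chooses the generation times, the ratios, and the message served at each server. It observes the whole past without delay, may randomize, and may preempt or discard messages at no cost. Each server handles at most one message at a time, and finitely many messages are generated in any bounded interval. Formally, the service decisions are predictable, completions at each server have the stochastic intensity (1) of the message in service, and no two completions coincide.

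A policy is *binary* if it uses only the ratios $0$ and $1$. It may use both.

The *zero-wait scheme* of [5] uses one fixed ratio and FCFS service. It generates a message when the previous one reaches the MEC server, or is delivered if $\alpha=0$. As in [5], we evaluate it in steady state, for ratios that keep the queue stable.

### C. Average AoI and Violation Probability

Let $u(t)$ be the latest generation time among messages delivered by time $t$, with $u(t)=0$ if there are none. The AoI is $\Delta(t)=t-u(t)$. For a policy $\varphi$ and a nondecreasing penalty $f\ge0$, define

$$J_\varphi(f)=\limsup_{T\to\infty}\frac1T\int_0^T E[f(\Delta(t))]\,dt .$$

The choice $f(z)=z$ gives the average AoI. The choice $f(z)=\mathbf 1\{z>x\}$ gives the violation probability $P_\varphi(x)$. Its *decay rate* is $\lim_{x\to\infty}-x^{-1}\ln P_\varphi(x)$, when the limit exists.

Let $F_\tau$ be the time from $\tau$ until the first delivery of a message generated at or after $\tau$. For $\tau>0$,

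$$\Delta(\tau+x)>x\iff F_\tau>x.\tag{2}$$

Hence $P_\varphi(x)$ is the long-run average of $\Pr(F_\tau>x)$ over $\tau$.

Some of our policies restart at every delivery. Let $C$ be the length of a cycle and $L$ the age of the message delivered at its end. If the pairs $(C,L)$ are independent and identically distributed, then

$$J_\varphi(f)\le\frac{1}{E[C]}\,E\int_0^C f(L'+t)\,dt,\tag{3}$$

where $L'$ is an independent copy of $L$. Indeed, cycle $n\ge2$ meets $[0,T]$ only if cycle $n-1$ starts by $T$. This event is independent of the cost of cycle $n$, so (3) follows from the elementary renewal theorem.

### D. A Balance Identity

Fix $\tau\ge0$ and measure time from $\tau$. Call a message *new* if it is generated at or after $\tau$. Let $a(t)$ be the minimum of $1$ and the ratios of the new messages that have completed local computing. Let $b(t)$ be the smallest ratio of a new message that has reached the MEC server, or $\infty$ if none has.

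The pair $(a,b)$ starts at $(1,\infty)$ and is nonincreasing. Before $F_\tau$ we have $0<a\le b$. New messages in the channel have ratio at least $a$, and those at the MEC server have ratio at least $b$.

Let $\zeta\le F_\tau$ be the time of the first completion of a prescribed kind. Let $U(t,a,b)\ge0$ be bounded, nondecreasing in $a$ and $b$, and continuously differentiable in $t\in[0,x]$ with bounded derivative. The process $U(t,a(t),b(t))\mathbf 1\{\zeta>t\}$ jumps only at completions, and only downward. For each server, multiply its current rate by the drop that its completion would cause, and let $\Lambda(t)$ be the sum of these three products.

A counting process $N$ with intensity $\lambda$ satisfies $E\int H\,dN=E\int H\lambda\,dt$ for every nonnegative predictable $H$ [16, Ch. II]. Applying this to the drops gives

$$U(0,1,\infty)-E\big[U(x,a(x),b(x))\mathbf 1\{\zeta>x\}\big]=E\int_0^{\min(x,\zeta)}(\Lambda-\partial_tU)\,dt.\tag{4}$$

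## III. MINIMUM AVERAGE AOI

### A. Arbitrary Policies

Let $D,Y,S$ be independent exponential variables with rates $\mu_l,\mu_t,\mu_s$, and put $Z=\min(D,Y+S)$.

**Theorem 1.** *In the model of Section II, every continuous, nondecreasing, concave $f\ge0$ satisfies $\inf_\varphi J_\varphi(f)=E[f(Z)]$. The infimum over binary policies is the same. In particular, the infimum of the average AoI is*

$$\Delta^*=\frac{\mu_l+\mu_t+\mu_s}{(\mu_l+\mu_t)(\mu_l+\mu_s)}.\tag{5}$$

*Proof:* See Appendix A.

The infimum is approached by running local and remote computing side by side on frequently refreshed messages, with the preemptive service of [3], [4]. The new part is the lower bound. A cut at $\alpha$ speeds up the local server by the factor $1/(1-\alpha)$, but its completion removes at most a fraction $1-\alpha$ of the expected remaining time. The product of the two never exceeds one.

### B. Zero-Wait Partial Computing

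Let $\bar\Delta_{\rm zw}$ be the infimum over $\alpha$ of the average AoI of the zero-wait scheme. Define

$$G(\rho)=1+\frac2\rho+\frac{\rho}{1+\rho}+\frac{2\rho^3}{1-\rho^2},\qquad \kappa=\min_{0<\rho<1}G(\rho)=5.3805\ldots$$

**Theorem 2.** *For all rates $\mu_l,\mu_t,\mu_s$,*

$$\tfrac{11}{8}\Delta^*\le\bar\Delta_{\rm zw}\le\kappa\Delta^*.$$

*The constant $\kappa$ cannot be lowered.*

*Proof:* See Appendix B.

Theorem 1 does not contradict the ranking of the three schemes in [5]. It shows that the advantage of splitting seen there disappears once the policy may preempt and use both paths at the same time.

### C. Higher Moments

**Theorem 3.** *Assume $p>1+\mu_l/\mu_t$ and let $f(z)=z^p$. For all sufficiently large $\mu_s$, some policy with one cut point has $J_\varphi(f)$ strictly below the infimum over binary policies.*

*Proof:* See Appendix C.

By Theorems 1 and 3, binary policies suffice for the $p$-th moment at all rates if and only if $p\le1$. The average AoI is thus the boundary case.

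## IV. MINIMUM AOI VIOLATION PROBABILITY

### A. Finitely Many Cut Points

Suppose that the ratios must belong to a set $A=\{\alpha_0,\dots,\alpha_{k+1}\}$ with

$$1=\alpha_0>\alpha_1>\dots>\alpha_k>\alpha_{k+1}=0 .$$

Define

$$\theta(A)=\min_{0\le j\le k}\left(\frac{\mu}{\alpha_j}+\frac{\mu_l}{1-\alpha_{j+1}}\right).\tag{6}$$

The *ladder policy* works in cycles, and message $j$ of a cycle has ratio $\alpha_j$.

1. At the start, message $0$ is generated for the channel and message $1$ for the local server.
2. When the local server finishes message $j\le k$, this message replaces the content of the channel, and message $j+1$ is generated.
3. When the channel finishes a message, this message replaces the content of the MEC server.
4. At a delivery, all other messages are discarded and a new cycle starts.

Thus, the longer a delivery is delayed, the more of each task the source computes itself.

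**Theorem 4.** *In the model of Section II, every policy with ratios in $A$ has $P_\varphi(x)\ge e^{-\theta x}$ for all $x\ge0$, where $\theta=\theta(A)$. For $x\ge2(k+5)/\theta$, the ladder policy has*

$$P_\varphi(x)\le2\left(1+\frac\theta\mu\right)^{2k}\left(\frac{e\theta x}{k+5}\right)^{k+5}e^{-\theta x}.\tag{7}$$

*The maximum of $\theta(A)$ over sets with $k\ge0$ cut points is*

$$\theta_k=\mu_l+\mu+2\sqrt{\mu_l\mu}\,\cos\frac{\pi}{k+2},\tag{8}$$

*and it is attained by*

$$\alpha_j=\frac{\sqrt\mu\,s_{j+1}}{\sqrt\mu\,s_{j+1}+\sqrt{\mu_l}\,s_j},\qquad s_j=\sin\frac{j\pi}{k+2}.\tag{9}$$

*Proof:* See Appendix D.

The best binary decay rate is $\theta_0=\mu_l+\mu$. The rates $\theta_k$ increase strictly to

$$\theta_\infty=(\sqrt{\mu_l}+\sqrt\mu)^2 .$$

One cut point gives exactly half of the total increase. When $\mu_l=\mu$, we have $\theta_\infty=2\theta_0$.

### B. Arbitrary Cut Points

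Let $P^*(x)=\inf_\varphi P_\varphi(x)$, where the ratios are unrestricted and the policy may depend on $x$.

**Theorem 5.** *In the model of Section II, $P^*(x)\ge e^{-\theta_\infty x}$ for all $x\ge0$. For fixed rates and $x\to\infty$,*

$$\ln P^*(x)=-\theta_\infty x+(1+o(1))\left(3\pi^2\sqrt{\mu_l\mu}\;x\ln^2x\right)^{1/3}.\tag{10}$$

*Both terms are attained by the ladder policy with cut points (9) and $k=\lceil(3\pi^2\sqrt{\mu_l\mu}\,x/\ln x)^{1/3}\rceil$.*

*Proof:* See Appendix E.

The first term has a simple interpretation. Suppose that progress stalls at ratio $a$. Then the slower remote stage and the local server must both stay silent, against a total completion rate of up to

$$\psi(a)=\frac\mu a+\frac{\mu_l}{1-a}.\tag{11}$$

The minimum of $\psi$ is $\theta_\infty$. The second term reflects a trade-off: a finer ladder has a better decay rate, but more places at which to stall. By (10), choosing cut points from the elapsed time or any other history cannot improve either term.

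### C. Zero-Wait Partial Computing

Let $\theta_{\rm zw}$ be the supremum over $\alpha$ of the decay rate of the zero-wait scheme.

**Theorem 6.** *For all rates, $\theta_\infty\le3\theta_{\rm zw}$. The constant $3$ cannot be lowered.*

*Proof:* See Appendix F.

## V. NUMERICAL ANALYSIS

We evaluate the formulas at parameter values used in [5]. A message has 1 Mbit and needs 2000 Megacycles. The data rate is 0.5 Mbit/s, and the local and remote processors run at 1 GHz and 9 GHz. Then $\mu_l=\mu_t=0.5$ and $\mu_s=4.5$ per second.

Under zero-wait generation, the average AoI is 4 s for local computing and about 4.25 s for remote computing. For the best fixed partition it is about 3.61 s. The infimum (5) is 1.1 s. The optimal decay rates are listed below.

| $k$ | Optimal cut points | $\theta_k$ (per second) |
|---|---|---|
| 0 | none | 1 |
| 1 | 0.5 | 1.5 |
| 2 | 0.586, 0.414 | 1.707 |
| 3 | 0.618, 0.5, 0.382 | 1.809 |
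| $\to\infty$ | given by (9) | 2 |

Three cut points already give about 81% of the possible increase. By (8), this percentage does not depend on the rates.

## VI. CONCLUSIONS

For linear partitioning, exponential service times and free preemption, we have determined the limits of partial computing. Splitting cannot lower the optimal average AoI, but it raises the decay rate of the violation probability by a factor of up to two. We have also found the sharp worst-case loss of the zero-wait scheme under both metrics. The proofs rely on memoryless service, so they do not cover the deterministic computing times also studied in [5]. That case and the case of costly preemption are left open.

## APPENDIX A: PROOF OF THEOREM 1

*Lower bound.* For finite $a$ with $0<a\le b\le\infty$, let $R_{a,b}$ be the time needed to do an amount $S$ of work at speed $1/b$ until time $aY$, and at speed $1/a$ afterwards. On every sample path, $R_{a,b}$ is nondecreasing in $a$ and $b$, and $R_{ca,cb}=cR_{a,b}$ for $c>0$. Hence, for $0<\alpha\le a\le1$,

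$$R_{\alpha,b}=\frac\alpha aR_{a,ab/\alpha}\ge\alpha R_{a,b}.$$

Put $V(x,a,b)=E[\min(x,D,R_{a,b})]$. It is nondecreasing in $a$ and $b$, and

$$V(x,\alpha,b)\ge\alpha V(x,a,b).\tag{12}$$

The variable $\min(D,R_{a,b})$ is the absorption time of a Markov chain. From state $(a,b)$, this chain is absorbed at rate $\mu_l+\mu_s/b$ and moves to $(a,a)$ at rate $\mu_t/a$. Integrating its backward equation gives, with $V=V(x,a,b)$,

$$\partial_xV+\mu_lV+\frac{\mu_t}{a}\big(V-V(x,a,a)\big)+\frac{\mu_s}{b}V=1.\tag{13}$$

For an arbitrary policy, apply (4) with $\zeta=F_\tau$ and $U(t,a,b)=V(x-t,a,b)$. Only new messages contribute to $\Lambda$.

- A local message with ratio $\alpha<a$ causes a drop of at most $(1-\alpha)U$. This follows from (12) if $\alpha>0$, and is immediate if $\alpha=0$. Its contribution is therefore at most $\mu_lU$. A ratio $\alpha\ge a$ causes no drop.
- The channel has rate at most $\mu_t/a$ and cannot bring $b$ below $a$. It contributes at most $(\mu_t/a)(U-U(t,a,a))$.
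- The MEC server contributes at most $(\mu_s/b)U$.

By (13), $\Lambda-\partial_tU\le1$. Since $U(x,\cdot,\cdot)=0$ and $R_{1,\infty}=Y+S$, identity (4) gives $E[\min(Z,x)]\le E[\min(F_\tau,x)]$. By (2), for $T>x$,

$$\int_0^TE[\min(\Delta(t),x)]\,dt\ge\int_0^x\!\int_0^{T-x}\Pr(F_\tau>z)\,d\tau\,dz\ge(T-x)E[\min(Z,x)].$$

This proves the bound for $f(z)=\min(z,x)$, even with $\liminf$ in place of $\limsup$. Letting $x\to\infty$ proves it for $f(z)=z$. Every $f$ in the theorem has the form

$$f(z)=f(0)+cz+\int\min(z,x)\,\nu(dx)$$

with $c\ge0$ and a nonnegative measure $\nu$. Fatou's lemma completes the lower bound.

*Upper bound.* At every multiple of $\varepsilon$, generate one message with ratio $0$ and one with ratio $1$. Let each server preemptively serve its newest message.

Start from the first generation time at or after $\tau$. Until $F_\tau$, the local server works on new messages at rate $\mu_l$. The channel works on new messages until one reaches the MEC server, which then works on new messages. Thus $F_\tau$ is stochastically at most $\varepsilon+Z$. By (2) and $\Delta(t)\le t$, so is $\Delta(t)$ for every $t$. Let $\varepsilon\to0$.

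Finally, $E[Z]=(1-E[e^{-\mu_l(Y+S)}])/\mu_l$, which equals (5). ∎

## APPENDIX B: PROOF OF THEOREM 2

Write $d=(1-\alpha)/\mu_l$, $y=\alpha/\mu_t$ and $s=\alpha/\mu_s$ for the three mean service times. Put $m=d+y$ and $\rho=s/m$, so that stability means $\rho<1$. For message $i$, let $B_i$ be the local computing time plus the transmission time. Let $W_i$, $S_i$ and $T_i=W_i+S_i$ be its waiting, service and system times at the MEC server.

By [5, Sec. II-C], the average AoI is $(E[T_iB_{i-1}]+m^2+E[B_i^2]/2)/m$. That is,

$$\bar\Delta(\alpha)=2m-\frac{dy}{m}+s+\frac{E[W_iB_{i-1}]}{m}.\tag{14}$$

*Lower bound.* Since $dy\le m^2/4$ and $s<m$, we have $\bar\Delta(\alpha)\ge\frac74m+s\ge\frac{11}8(m+s)$. Moreover, $m+s=(1-\alpha)E[D]+\alpha E[Y+S]\ge\Delta^*$.

*The waiting term.* Let $\alpha>0$. The MEC queue is a $GI/M/1$ queue. Hence $T_i$ is exponential with rate $\xi=(1-\sigma)/s$, where $\sigma=E[e^{-\xi B_i}]\in(0,1)$ [5, App. C]. Since $E[e^{-\xi B_i}]=1/(1+m\xi+dy\xi^2)$, the rate $\xi$ is the positive root of

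$$N(\eta)=(1-s\eta)(m+dy\eta)-s.\tag{15}$$

In particular, $\sigma=s/(m+dy\xi)\le\rho$.

Given $B_{i-1}$, the variable $W_{i-1}=(T_{i-2}-B_{i-1})^+$ is positive with probability $e^{-\xi B_{i-1}}$, and is then exponential with rate $\xi$. So $E[W_i\mid B_{i-1}]=w_0+w_1e^{-\xi B_{i-1}}$ for constants $w_0,w_1$, where

$$w_0=E[(S_{i-1}-B_i)^+]=\frac{s}{1+1/\rho+dy/s^2}\le\frac{s\rho}{1+\rho}.$$

From $E[W_i]=\sigma/\xi$ we get $w_1\sigma=\sigma/\xi-w_0$. Differentiating the Laplace transform gives

$$E[B_ie^{-\xi B_i}]=\sigma^2(m+2dy\xi)=m\sigma(2\rho-\sigma).$$

Therefore

$$\frac{E[W_iB_{i-1}]}{m}=(1-2\rho+\sigma)w_0+\frac{s\sigma(2\rho-\sigma)}{1-\sigma}\le s\left(\frac{\rho(1-\rho)}{1+\rho}+\frac{\rho^2}{1-\rho}\right).\tag{16}$$

Together with (14), this gives $\bar\Delta(\alpha)\le sG(\rho)$.

*Upper bound.* We have $G(\rho)=2-2\rho+2/\rho-2/(1+\rho)+1/(1-\rho)$, so $G''>0$. The minimizer is $\rho^*=0.610\ldots<2/3$.

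Put $\mu_r=(1/\mu_t+1/\mu_s)^{-1}$. Cross-multiplication in (5) shows that $\Delta^*\ge1/(\mu_l+\mu_r)$. Take $\alpha=\mu_r/(\mu_l+\mu_r)$, so that $d=y+s\le\Delta^*$.

If $\rho\ge\rho^*$, decrease $\alpha$ until $\rho=\rho^*$. This decreases $s$, so $\bar\Delta(\alpha)\le s\kappa\le\kappa\Delta^*$.

If $\rho<\rho^*$, use $m+s=2d\le2\Delta^*$ to obtain

$$\frac{\bar\Delta(\alpha)}{\Delta^*}\le\frac{2\rho G(\rho)}{1+\rho}=4-\frac{2\rho}{(1+\rho)^2}+\frac{4\rho^4}{(1+\rho)(1-\rho^2)}.$$

The last term is increasing and equals $64/75$ at $\rho=2/3$. Hence the ratio is below $5<\kappa$.

*Sharpness.* Let $\mu_s=1$, $\mu_l\to0$ and $\mu_t\to\infty$, so that $\Delta^*\to1$. Choose ratios with $\bar\Delta(\alpha)-\bar\Delta_{\rm zw}\to0$. Their average AoI is bounded, so $d$ is bounded. Hence $\alpha\to1$, $s\to1$, $dy\to0$ and $\sigma-\rho\to0$. Along a subsequence, $\rho\to\rho_0\in(0,1]$. By (14) and the equality in (16), $\bar\Delta(\alpha)\to G(\rho_0)\ge\kappa$, where $G(1)=\infty$. ∎

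## APPENDIX C: PROOF OF THEOREM 3

For a binary policy, let $\zeta$ be the first completion of a new message by the local server or the channel. Identity (4) with $U=e^{(\mu_l+\mu_t)t}$ gives $\Pr(F_\tau>x)\ge e^{-(\mu_l+\mu_t)x}$. By (2) and Fatou's lemma,

$$J_\varphi(f)\ge J_0:=\Gamma(p+1)(\mu_l+\mu_t)^{-p}.$$

Now fix a cut point $\alpha$ and use the following cycle. At its start, and every $\varepsilon$ time units after that, replace the contents of the local server and the channel by fresh messages with ratios $\alpha$ and $1$, respectively. At the first completion, stop generating, discard the other message, and carry the completed one to delivery.

Put $\lambda=\mu_l/(1-\alpha)$. The time $X$ to the first completion is exponential with mean $m=1/(\lambda+\mu_t)$. The rest of the cycle has a length $H$ independent of $X$, and $L\le\varepsilon+H$. Insert this bound in (3), and let $\varepsilon\to0$ and $\mu_s\to\infty$. By dominated convergence, the resulting upper bound tends to

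$$\Phi(\alpha)=\frac{E[(X+H+H')^{p+1}]-E[H^{p+1}]}{(p+1)(m+E[H])}.$$

Here $X,H,H'$ are independent. Each of $H,H'$ is distributed as $\alpha Y$ with probability $\lambda m$, and is $0$ otherwise.

Put $\beta=E[H]/m=\alpha\mu_l/\mu_t+O(\alpha^2)$. Since $E[X^p]=\Gamma(p+1)m^p$, Taylor expansion as $\alpha\to0$ gives

$$\Phi(\alpha)=\Gamma(p+1)m^p\,\frac{1+2\beta+O(\alpha^2)}{1+\beta}=J_0\left[1+\alpha\mu_l\left(\frac1{\mu_t}-\frac{p}{\mu_l+\mu_t}\right)+O(\alpha^2)\right].$$

The coefficient of $\alpha$ is negative by assumption. Fix a small $\alpha$ with $\Phi(\alpha)<J_0$, and then take $\varepsilon$ small and $\mu_s$ large. ∎

## APPENDIX D: PROOF OF THEOREM 4

The following lemma is also used in Appendix E.

**Lemma 1.** *Consider a policy with ratios in a set $A$, where $\{0,1\}\subseteq A\subseteq[0,1]$. Let $w(t,a)\in[0,1]$ be nondecreasing in $a$ and continuously differentiable in $t\in[0,x]$ with bounded derivative. Assume $w(0,1)=1$ and $w(t,0)=0$. Let $r$ be continuous, and suppose that*

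$$\frac\mu a\,w(t,a)+\frac{\mu_l}{1-\alpha}\big(w(t,a)-w(t,\alpha)\big)\le r(t)w(t,a)+\partial_tw(t,a)\tag{17}$$

*for all $t$ and all $\alpha<a$ in $A$. Then $P_\varphi(x)$, and $\Pr(F_\tau>x)$ for every $\tau\ge0$, are at least $\exp(-\int_0^xr)$.*

*Proof:* Choose whichever of the channel and the MEC server has parameter $\mu$. Let $\zeta$ be the first time that a new message is completed by this server, or that a new message with ratio $0$ is completed locally. Then $\zeta\le F_\tau$.

Apply (4) to $U=w(t,a)\exp(\int_0^tr)$. The chosen server completes new messages at rate at most $\mu/a$, so (17) gives $\Lambda\le\partial_tU$. Hence $1\le\exp(\int_0^xr)\Pr(\zeta>x)$. The bound on $P_\varphi(x)$ follows from (2). ∎

*Lower bound.* Let $j$ attain the minimum in (6). Apply Lemma 1 with $w=\mathbf 1\{a\ge\alpha_j\}$ and $r=\theta$. The difference in (17) is nonzero only if $\alpha\le\alpha_{j+1}$, so (17) holds.

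*Ladder policy.* Describe a cycle by the state $(j,i)$. The *level* $j\in\{0,\dots,k\}$ is the last message passed to the channel. The index $i$ is the message at the MEC server, with $i=\emptyset$ if there is none. The state is a Markov chain. With $\lambda_j=\mu_l/(1-\alpha_{j+1})$, its exit rates are

$$\begin{aligned}
(j,\emptyset)&:\quad\lambda_j+\mu_t/\alpha_j\ge\theta,\\
(j,j)&:\quad\lambda_j+\mu_s/\alpha_j\ge\theta,\\
(j,i),\ i<j&:\quad\lambda_j+\mu_t/\alpha_j+\mu_s/\alpha_i\ge\theta+\mu .
\end{aligned}$$

Call the first two kinds of state *slow* and the third *fast*. No state is visited twice in a cycle, and at most one fast state is visited at each level $j\ge1$. Both slow states of a level are visited only at the level where the MEC server first becomes busy. A cycle therefore contains at most $k+2$ slow states and $k$ fast states.

Suppose that message $n$ is the one delivered. It was generated on entering level $n-1$, or at the start if $n=0$. If a level $j>n$ is reached, message $n$ must be at the MEC server, so the state is fast. Its lifetime thus contains slow states only at levels $n-1$ and $n$, and at most three in total.

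Given the sequence of states, the holding times are independent exponentials. Let $0<\eta<\theta$. The moment generating function at $\eta$ is at most $\theta/(\theta-\eta)$ for a slow holding time, and at most $1+\theta/\mu$ for a fast one. Hence

$$E[e^{\eta(C+L')}]\le\left(\frac{\theta}{\theta-\eta}\right)^{k+5}\left(1+\frac\theta\mu\right)^{2k}.$$

The first cycle has length $F_0$, so the lower bound gives $E[C]\ge1/\theta$. By (3) and $z^+\le e^{\eta z}/\eta$,

$$P_\varphi(x)\le\frac{E[(C+L'-x)^+]}{E[C]}\le\frac\theta\eta\,e^{-\eta x}E[e^{\eta(C+L')}].$$

Taking $\eta=\theta-(k+5)/x\ge\theta/2$ proves (7).

*Optimal cut points.* The numbers (9) decrease strictly from $1$ to $0$, because $s_0=s_{k+2}=0$ and $s_{j+1}^2-s_js_{j+2}=s_1^2>0$. For every $0\le j\le k$, they satisfy

$$\frac\mu{\alpha_j}+\frac{\mu_l}{1-\alpha_{j+1}}=\mu+\mu_l+\sqrt{\mu_l\mu}\,\frac{s_j+s_{j+2}}{s_{j+1}}=\theta_k.$$

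Consider any other set $A'$ with elements $1=\alpha'_0>\dots>\alpha'_{k+1}=0$. Let $j\le k$ be the largest index with $\alpha'_j\ge\alpha_j$. Then $\alpha'_{j+1}\le\alpha_{j+1}$, so the $j$-th term of $\theta(A')$ is at most $\theta_k$. ∎

## APPENDIX E: PROOF OF THEOREM 5

Write $\theta=\theta_\infty$, $g=\sqrt{\mu_l\mu}$, $K=\theta^2/g$ and $\alpha^*=\sqrt\mu/(\sqrt\mu+\sqrt{\mu_l})$. Then $\mu=\theta(\alpha^*)^2$ and $\mu_l=\theta(1-\alpha^*)^2$. So (11) becomes

$$\psi(a)=\theta+\frac{\theta(a-\alpha^*)^2}{a(1-a)}=\theta+K(a-\alpha^*)^2+O(|a-\alpha^*|^3)\tag{18}$$

as $a\to\alpha^*$. Lemma 1 with $w=\mathbf 1\{a\ge\alpha^*\}$ and $r=\theta$ gives $P^*(x)\ge e^{-\theta x}$.

*Upper bound in (10).* For the stated $k$,

$$(\theta-\theta_k)x\le\frac{\pi^2gx}{k^2}\le\frac13k\ln x .$$

The logarithm of the prefactor in (7) is $(k+5)\ln(x/k)+O(k)=(\frac23+o(1))k\ln x$. The two terms add up to at most $(1+o(1))k\ln x=(1+o(1))(3\pi^2gx\ln^2x)^{1/3}$.

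*Lower bound in (10).* We replace the fixed threshold $\alpha^*$ by a smoothed barrier that moves slowly past it. Cube-root corrections associated with barriers are familiar from branching processes with absorption [17], but no result from that theory is needed here.

*Step 1: The barrier.* Fix $0<\eta<1$, $0<q<2/3$, and a continuously differentiable $h:[0,1]\to\mathbb R$ with $h'<0$. Let $M=1+\max|h|$. Constants below may depend on these choices and on the rates. Put

$$\varepsilon=\left(\frac{\ln x}{x}\right)^{1/3},\qquad c=\varepsilon^{-7/2}\ln x,\qquad \gamma(t)=\alpha^*+\varepsilon h(t/x),\qquad v=-\gamma'(t).$$

With $h'$ evaluated at $t/x$,

$$cv=\varepsilon^{1/2}|h'|,\qquad v\ln x=\varepsilon^4|h'|.\tag{19}$$

Note that $|h'|$ is bounded above and bounded away from zero. Define

$$w(t,a)=\mathbf 1\{a\ge\alpha^*-M\varepsilon\}\exp\Big(-\frac c2\big((\gamma(t)-a)^+\big)^2\Big),$$

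$$r(t)=\psi(\gamma(t))-2(1-\eta)\varepsilon^2\sqrt{q\theta|h'|}.$$

For large $x$, all hypotheses of Lemma 1 other than (17) are immediate.

*Step 2: Verification of (17).* If $a<\alpha^*-M\varepsilon$, both sides vanish. If $a>\gamma$, the inequality for $(a,\alpha)$ follows from the one for $(\gamma,\min(\alpha,\gamma))$. It therefore suffices to treat $\alpha^*-M\varepsilon\le a\le\gamma$ and $0\le\alpha\le a$.

Put $z=\gamma-a$, $\delta=a-\alpha$ and $\chi=w(t,\alpha)/w(t,a)$. Dividing (17) by $w(t,a)$ turns it into

$$\psi(a)-\frac{\mu_l\delta}{(1-a)(1-\alpha)}-\frac{\mu_l\chi}{1-\alpha}\le r+cvz.$$

Between $a$ and $\gamma$ we have $\psi'=O(\varepsilon)$. So (19) gives $\psi(a)\le\psi(\gamma)+\eta cvz$ for large $x$. It is thus enough to show that

$$(1-\eta)cvz+\frac{\mu_l\delta}{(1-a)(1-\alpha)}+\mu_l\chi\ge2(1-\eta)\varepsilon^2\sqrt{q\theta|h'|}.\tag{20}$$

The right side is $O(\varepsilon^2)$. There are three cases, and each estimate is uniform in $t,a,\alpha$.

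1. Suppose $z+\delta\ge\varepsilon$. By (19), the first two terms sum to at least a positive constant times $\varepsilon^{3/2}$. So (20) holds for large $x$.

2. Suppose $z+\delta<\varepsilon$ and $c\delta(z+\delta/2)\le q\ln x$. Then $\alpha>\gamma-\varepsilon\ge\alpha^*-M\varepsilon$, so $\chi=e^{-c\delta(z+\delta/2)}\ge x^{-q}$. Since $q<2/3$, we have $x^{-q}/\varepsilon^2\to\infty$, and (20) holds for large $x$.

3. Suppose $z+\delta<\varepsilon$ and $c\delta(z+\delta/2)>q\ln x$. The coefficient of $\delta$ in (20) is $\theta+O(\varepsilon)$, which exceeds $(1-\eta)(\theta+cv/2)$ for large $x$. By the arithmetic–geometric mean inequality, the left side of (20) is at least
$$(1-\eta)\big(cv(z+\delta/2)+\theta\delta\big)\ge2(1-\eta)\sqrt{\theta vq\ln x}.$$
By (19), this equals the right side of (20).

Thus Lemma 1 applies to every policy. By (18), it gives

$$\ln P^*(x)+\theta x\ge x\varepsilon^2\int_0^1\Big(2(1-\eta)\sqrt{q\theta|h'|}-Kh^2\Big)-O(x\varepsilon^3).$$

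Divide by $x\varepsilon^2=(x\ln^2x)^{1/3}$ and let $x\to\infty$. Then let $\eta\to0$ and $q\to2/3$. With $Q=2\theta/3$, we obtain

$$\liminf_{x\to\infty}\frac{\ln P^*(x)+\theta x}{(x\ln^2x)^{1/3}}\ge\int_0^1\Big(2\sqrt{Q|h'|}-Kh^2\Big).\tag{21}$$

*Step 3: Choice of $h$.* For $\beta>0$, solve $h'=-(Kh^2+\beta)^2/Q$ with $h(1/2)=0$. The solution is odd about $1/2$. It runs from $+\infty$ to $-\infty$ over an interval of length

$$\int_{-\infty}^\infty\frac{Q\,dz}{(Kz^2+\beta)^2}=\left(\frac{\beta_0}{\beta}\right)^{3/2},\qquad\beta_0=\left(\frac{\pi Q}{2\sqrt K}\right)^{2/3}=\left(\frac{\pi^2g}{9}\right)^{1/3}.$$

For $\beta<\beta_0$ this length exceeds $1$, so $h$ is admissible in Step 1. The right side of (21) is then

$$\int_0^1(Kh^2+2\beta)=\beta+\int_{h(1)}^{h(0)}\frac{Q\,dz}{Kz^2+\beta}.$$

As $\beta\uparrow\beta_0$, we have $h(0)=-h(1)\to\infty$. The expression therefore tends to

$$\beta_0+\frac{\pi Q}{\sqrt{K\beta_0}}=3\beta_0=(3\pi^2g)^{1/3},$$

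which matches the upper bound. ∎

## APPENDIX F: PROOF OF THEOREM 6

We use the notation of Appendix B, with $1/0=\infty$. For $\alpha=0$, set $T_i=S_i=0$ and $\xi=\infty$.

The time from the generation of message $i-1$ to the delivery of message $i$ is $X_i=B_{i-1}+B_i+T_i$. Applying (2) to the times $\tau$ between these two generations gives

$$P_\varphi(x)=\frac1m\,E\big[\min\{B_{i-1},(X_i-x)^+\}\big].$$

The recursion $T_i=(T_{i-1}-B_i)^++S_i$ yields

$$\max(B_i,T_{i-2})\le X_i\le B_{i-1}+B_i+S_{i-1}+S_i+T_{i-2}.$$

The left side is independent of $B_{i-1}$, so $P_\varphi(x)$ is at least a positive constant times $\Pr(\max(B_i,T_{i-2})>x+1)$. The right side is a sum of independent exponentials, and $\xi\le1/s$. Hence the decay rate is exactly $\min(1/d,1/y,\xi)$.

For $\alpha>0$, the function $N$ in (15) is concave with $N(0)>0$. So a number $\eta\ge0$ satisfies $\eta\le\xi$ if and only if $N(\eta)\ge0$.

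*The bound.* Take $\eta=\mu_l+\mu/2$ and $\alpha=\mu/(2\eta)$. Then $d=1/\eta$ and $y,s\le1/(2\eta)$. The queue is stable, and $N(\eta)\ge d/2-s\ge0$. Thus $\theta_{\rm zw}\ge\mu_l+\mu/2$. By the Cauchy–Schwarz inequality, $\theta_\infty\le3(\mu_l+\mu/2)\le3\theta_{\rm zw}$.

*Sharpness.* Fix $\mu_s=4\mu_l$ and let $\mu_t\to\infty$, so that eventually $\theta_\infty=9\mu_l$. The ratio $\alpha=0$ has decay rate $\mu_l$. For a stable ratio $\alpha>0$ with decay rate $\eta$, we have $d\eta\le1$, $s\eta\le1$ and $y\eta\le\mu_s/\mu_t$. Then $N(\eta)\ge0$ implies

$$s\eta\le(1-s\eta)(1+2\mu_s/\mu_t).$$

So $s\eta\le\frac12+o(1)$, uniformly in $\alpha$. Since $\mu_ld+\mu_ss=1$,

$$\eta=\mu_l\,d\eta+\mu_s\,s\eta\le3\mu_l+o(1).$$

Hence $\theta_\infty/\theta_{\rm zw}\to3$. ∎
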